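\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\bmin}{b_{\min}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\st}{st}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Finite convergence for positive maps]{A Short Proof of Finite Convergence\\ for Checking Positive Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Positive maps are the linear maps between spaces of real symmetric matrices
that preserve positive semidefiniteness. Nie and Zhang tested positivity by
a hierarchy of semidefinite relaxations for minimizing a bi-quadratic form
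over two unit spheres. They proved that the hierarchy is always exact at a
finite order, and that its optimizers eventually satisfy a rank condition
if the form has finitely many minimizers. This paper gives a short direct
proof of both statements. The main step is that, over any ordered extension
of the real field, every critical value of the form is a real number no
smaller than the real minimum. The proof of finite convergence needs only
basic algebra. The rank condition then follows from the Cauchy--Schwarz
inequality and one use of the classical Real Nullstellensatz.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $\mathcal{S}^n$ stands for the real symmetric matrices of
order $n$, and $X\succeq 0$ says that $X\in\mathcal{S}^n$ is positive
semidefinite.

\subsection{Positive maps}

Fix integers $p,q\ge 1$. One calls a linear map
$\Phi:\mathcal{S}^p\to\mathcal{S}^q$ \emph{positive} when $X\succeq0$
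implies $\Phi(X)\succeq0$. It suffices to test matrices $X$ of rank one.
So positivity amounts to nonnegativity of the bi-quadratic form
\begin{equation}\label{df:B}
B(x,y):=y^T\Phi(xx^T)y
\end{equation}
in $x=(x_1,\dots,x_p)$ and $y=(y_1,\dots,y_q)$ (cf.~Choi~\cite{Choi}).
Equivalently, $\bmin\ge0$, where
\begin{equation}\label{pop}
\bmin:=\min\ B(x,y)\quad \text{s.t.}\quad x^Tx=1,\ y^Ty=1 .
\end{equation}
Convex relaxations of \eqref{pop} were studied by Ling et al.~\cite{LNQY}.

\subsection{Finite convergence}

On a product of spheres, Lasserre's hierarchy \cite{Las} has finite
convergence for generic multihomogeneous objectives (cf.~\cite{HMS}). Nie
and Zhang \cite{NZ} added the first order optimality conditions to
\eqref{pop} and obtained finite convergence for \emph{every} $B$. They also
showed that a rank condition detects the convergence when \eqref{pop} has
finitely many minimizers. This is Theorem~3.2 of \cite{NZ}, restated below
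as Theorem~\ref{thm:main}. Their proof passes through two auxiliary
hierarchies and applies three general theorems of Nie, on Jacobian
relaxations \cite{Nie-jac}, on real varieties \cite{Nie-rv}, and on flat
truncation \cite{Nie-ft}.

Relaxations with optimality conditions go back to Nie, Demmel and Sturmfels
\cite{NDS}; see also Marshall \cite{Mar}. The usual analysis splits the
critical variety into finitely many pieces on which the objective is
constant. Complex irreducible components serve as the pieces in
\cite{NDS}, and again in the recent work of Huang and Xie \cite{HX}.
Semialgebraic path components are used by Mai \cite{Mai} and by Mai and
Magron \cite{MM}. For general results on the rank condition, see
\cite{BM,LLR,Nie-ft}.

\subsection{Contributions}

We prove the theorem of Nie and Zhang in full, without decomposing any
variety and without any convergence theorem from polynomial optimization.
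A single critical point, with coordinates in an ordered field, takes the
place of the decomposition. A derivation shows that the value of $B$ at
this point is a real number. Rounding the coordinates to real numbers shows
that the value is at least $\bmin$. This yields a polynomial $s$ for which
the relaxations cannot tell $B-\bmin$ from the square $s^2$, and both parts
of the theorem are read off from that square.

The individual tools are known, and \S\ref{ssc:comp} gives their sources.
The contribution is the shorter route. The results of \cite{NZ} on
separable matrices are independent of this theorem and are not treated here.

Section~\ref{sc:pre} fixes notation and states every outside fact that we
use. Section~\ref{sc:main} contains the theorem, its proof, and a comparison
with earlier proofs. Two examples are given in Section~\ref{sc:ex}.

\section{Preliminaries}\label{sc:pre}

\noindent{\bf Notation.}
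We write $\re[x,y]$ for the ring of real polynomials in $(x,y)$, and
$\Sigma[x,y]$ for the cone of sums of squares in it. A subscript $d$
restricts either set to degrees at most $d$. The gradients of $B$ in $x$
and in $y$ are $B_x$ and $B_y$. The vector $\mathbf{1}_n\in\re^n$ has all
entries equal to one.

\subsection{Sums of squares}

Let $h=(h_i)$ and $g=(g_j)$ be finite tuples of polynomials; zero entries
are ignored. The ideal generated by $h$ is $I(h)$, and
\[
I_{2k}(h):=\sum_i h_i\cdot\re[x,y]_{2k-\deg h_i},\quad
Q_k(g):=\Sigma[x,y]_{2k}+\sum_j g_j\cdot\Sigma[x,y]_{2k-\deg g_j}.
\]
We mostly work with the convex cones
\[
T(h):=I(h)+\Sigma[x,y],\qquad T_k(h):=I_{2k}(h)+\Sigma[x,y]_{2k}.
\]
The cones $T_k(h)$ increase with $k$, and their union is $T(h)$.
The next lemma is a small variation of an identity of Nie
\cite[Lemma~2.1]{Nie-rv}.

\begin{lemma}\label{lm:eps}
Let $v,\phi\in\re[x,y]$ satisfy $\phi-v^{2m}\in T(h)$ for some $m\ge1$.
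Then there is an integer $N$ such that
\[
\eps+v+\eps^{1-2m}\phi\in T_N(h)\qquad\text{for all }\eps>0 .
\]
\end{lemma}

\begin{proof}
The univariate polynomial $\psi(\tau)=1+\tau+\tau^{2m}$ is nonnegative on
$\re$, so it is a sum of squares. We have
\[
\eps+v+\eps^{1-2m}\phi=\eps\,\psi(v/\eps)+\eps^{1-2m}(\phi-v^{2m}).
\]
Take any $N\ge m\deg v$ with $\phi-v^{2m}\in T_N(h)$.
\end{proof}

The following classical theorem is needed only for the rank condition.

\begin{theorem}[Real Nullstellensatz, {\cite[Corollary~4.1.8]{BCR}}]
\label{thm:rn}
If a polynomial $u$ vanishes at all common real zeros of a tuple $f$, then
$-u^{2\ell}\in I(f)+\Sigma[x,y]$ for some $\ell\ge1$.
\end{theorem}

\subsection{Moment and localizing matrices}

A \emph{truncated multi-sequence} (tms) of degree $2k$ is a real vector $w$
indexed by the monomials of degree at most $2k$. It extends to a linear
functional $a\mapsto\ip{a}{w}$ on $\re[x,y]_{2k}$. The \emph{localizing
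matrix} $L^{(k)}_f(w)$ of a polynomial $f$ represents, in the monomial
basis, the bilinear form
\[
(a,b)\mapsto\ip{fab}{w}\qquad\text{on }\re[x,y]_{k-\lceil\deg(f)/2\rceil}.
\]
For a tuple, a condition on its localizing matrix is imposed on each entry.
For $t\le k$, the \emph{moment matrix} $M_t(w)$ represents
$(a,b)\mapsto\ip{ab}{w}$ on $\re[x,y]_t$.

Suppose $M_k(w)\succeq0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
a,b\in\re[x,y]_k,\quad \ip{a^2}{w}=0\quad\Longrightarrow\quad\ip{ab}{w}=0 .
\end{equation}
If also $L_h^{(k)}(w)=0$, then $\ip{h_ia}{w}=0$ whenever
$\deg a\le 2k-2\lceil\deg(h_i)/2\rceil$. Hence
\begin{equation}\label{dual}
\ip{a}{w}\ge0\qquad\text{for all }a\in T_{k-1}(h).
\end{equation}
(One order is given up to allow for $h_i$ of odd degree.)

\subsection{Ordered fields}

We use three basic facts about a field $F\supseteq\re$.

\begin{itemize}
\item[(F1)] If $-1$ is not a sum of squares in $F$, then $F$ has an ordering
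(Artin--Schreier; cf.~\cite[\S1.1]{BCR}). It extends the usual ordering of
$\re$, since positive real numbers are squares.

\item[(F2)] If $c\in F$ is transcendental over $\re$, then some $\re$-linear
derivation $D:F\to F$ has $Dc=1$. Indeed, complete $c$ to a transcendence
basis and extend $\partial/\partial c$ to $F$, which is possible in
characteristic zero (cf.~\cite[Ch.~VIII, \S5]{Lang}).

\item[(F3)] If $F$ is ordered, its elements lying between two real numbers
form a subring. For such an element $a$, the \emph{standard part}
$\st(a):=\sup\{r\in\re: r\le a\}$ is the unique real number with
$|a-\st(a)|<\eps$ for all real $\eps>0$. Consequently $\st$ is a ring
homomorphism that fixes $\re$ (cf.~\cite[5.4.7]{Sch}).
\end{itemize}

\section{Checking positive maps}\label{sc:main}

We first recall the relaxations and state the theorem. We then establish
one algebraic certificate, from which both parts follow.

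\subsection{The semidefinite relaxations}

At a minimizer of \eqref{pop} there are Lagrange multipliers with
$B_x=2\lambda_1x$ and $B_y=2\lambda_2y$. Euler's identities
$x^TB_x=y^TB_y=2B$ give $\lambda_1=\lambda_2=B$. Moreover, changing the sign
of $x$ or of $y$ does not change $B$. So some minimizer satisfies $h=0$ and
$g\ge0$, where from now on
\[
h:=\big(x^Tx-1,\ y^Ty-1,\ B_x-2Bx,\ B_y-2By\big),\qquad
g:=\big(\mathbf{1}_p^Tx,\ \mathbf{1}_q^Ty\big).
\]
For $k\ge3$, the relaxations of \cite{NZ} are
\begin{equation}\label{mom}
\left\{\begin{array}{rl}
b_k^{(1)}:=\min & \ip{B}{w}\\
\text{s.t.} & \ip{1}{w}=1,\ L_h^{(k)}(w)=0,\\
 & M_k(w)\succeq0,\ L_g^{(k)}(w)\succeq0,
\end{array}\right.
\end{equation}
where $w$ is a tms of degree $2k$, and
\begin{equation}\label{sos}
b_k^{(2)}:=\sup\ \gamma\quad\text{s.t.}\quad B-\gamma\in I_{2k}(h)+Q_k(g).
\end{equation}
Evaluation at the above minimizer is feasible for \eqref{mom} and is
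nonnegative on $I_{2k}(h)+Q_k(g)$. Therefore
\begin{equation}\label{upper}
b_k^{(1)}\le\bmin,\qquad b_k^{(2)}\le\bmin\qquad\text{for all }k\ge 3 .
\end{equation}

\begin{theorem}[Nie and Zhang {\cite[Theorem~3.2]{NZ}}]\label{thm:main}
For every linear map $\Phi:\mathcal{S}^p\to\mathcal{S}^q$, with $B$ as in
\eqref{df:B}, the following hold.
\begin{itemize}
\item[(i)] From some order $k$ on, $b_k^{(1)}=b_k^{(2)}=\bmin$. In
particular, for $i=1$ and for $i=2$, the map $\Phi$ is positive exactly when
$b_k^{(i)}\ge0$ for some $k$.

\item[(ii)] Suppose the set of minimizers of \eqref{pop} is finite. Then,
from some order $k$ on, every optimizer $w^*$ of \eqref{mom} satisfies
\[
\rank M_t(w^*)=\rank M_{t+1}(w^*)
\]
for some $t$ with $2\le t<k$.
\end{itemize}
\end{theorem}

\subsection{A certificate for the critical values}

\begin{lemma}\label{lm:val}
Let $F\supseteq\re$ be an ordered field, and let
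$(\xi,\eta)\in F^p\times F^q$ satisfy $h(\xi,\eta)=0$. Then
$c:=B(\xi,\eta)$ is a real number, and $c\ge\bmin$.
\end{lemma}

\begin{proof}
For every $\re$-linear derivation $D$ of $F$, the chain rule and the
equations $h(\xi,\eta)=0$ give
\begin{align*}
Dc&=B_x(\xi,\eta)^TD\xi+B_y(\xi,\eta)^TD\eta\\
&=2c\,(\xi^TD\xi+\eta^TD\eta)=c\,D(\xi^T\xi+\eta^T\eta)=c\,D(2)=0 .
\end{align*}
By (F2), $c$ is algebraic over $\re$. Since $\cpx$ cannot be ordered,
$c\in\re$.

All coordinates of $(\xi,\eta)$ lie between $-1$ and $1$. By (F3),
$\st(\xi)$ and $\st(\eta)$ are real unit vectors, and
$c=\st(c)=B(\st(\xi),\st(\eta))\ge\bmin$.
\end{proof}

\begin{prop}\label{pr:cert}
The ideal $I(h)$ contains a polynomial of the form
\begin{equation}\label{cert}
(B-c_1)^2\cdots(B-c_m)^2+\sigma,
\end{equation}
where $m\ge1$, $\sigma\in\Sigma[x,y]$, and $c_1,\dots,c_m\ge\bmin$ are real
numbers, not necessarily distinct.
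\end{prop}

\begin{proof}
Let $\Theta$ be the set of all polynomials \eqref{cert}. It is closed under
multiplication and under adding sums of squares. Suppose $I(h)$ is disjoint
from $\Theta$. Choose an ideal $P\supseteq I(h)$ that is maximal among those
disjoint from $\Theta$. By maximality, for every $a\notin P$ there exist
$b\in\re[x,y]$ and $\theta\in\Theta$ with
\begin{equation}\label{max}
ab\equiv\theta \pmod P .
\end{equation}
Multiplying two such congruences shows that $a,a'\notin P$ implies
$aa'\notin P$. So $P$ is prime. Let $F$ be the fraction field of
$\re[x,y]/P$.

If $-1$ were a sum of squares in $F$, clearing denominators would give
$a^2+\sigma\in P$ with $a\notin P$ and $\sigma\in\Sigma[x,y]$. Then
\eqref{max} would put $\theta^2+b^2\sigma$ in $P\cap\Theta$. Hence $F$ has
an ordering, by (F1).

Apply Lemma~\ref{lm:val} to the residue classes of $(x,y)$ in $F$. It gives
a real number $c\ge\bmin$ with $B-c\in P$. Then $(B-c)^2\in P\cap\Theta$, a
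contradiction.
\end{proof}

\subsection{Convergence of the relaxations}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Take a polynomial \eqref{cert} in $I(h)$. Choose a real univariate
polynomial $\rho$ with $\rho(c_j)=\sqrt{c_j-\bmin}$ for all $j$, and put
\[
s:=\rho(B),\qquad v:=B-\bmin-s^2 .
\]
Each $c_j$ is a root of $\tau-\bmin-\rho(\tau)^2$, so each $B-c_j$ divides
$v$. Thus $v^m=\chi\cdot\prod_j(B-c_j)$ for a polynomial $\chi$. Multiplying
\eqref{cert} by $\chi^2$, we obtain
\begin{equation}\label{vnil}
v^{2m}+\chi^2\sigma\in I(h).
\end{equation}
So $-v^{2m}\in T(h)$, and Lemma~\ref{lm:eps} with $\phi=0$ gives an order
$N\ge\max\{3,\deg s\}$ such that
\begin{equation}\label{key}
B-\bmin+\eps-s^2\in T_N(h)\qquad\text{for all }\eps>0 .
\end{equation}
Adding $s^2$ shows that $B-(\bmin-\eps)\in T_N(h)$ for all $\eps>0$. For
$k>N$, this implies $b_k^{(2)}\ge\bmin$ by \eqref{sos}, and
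$b_k^{(1)}\ge\bmin$ by \eqref{dual}. Equality holds by \eqref{upper}. The
assertion about $\Phi$ also follows from \eqref{upper}, since $\Phi$ is
positive exactly when $\bmin\ge0$.

\smallskip
(ii) Let $Z$ be the set of minimizers of \eqref{pop}, and let $t:=|Z|$. By
the sign symmetry, $t\ge4$. For each $z\in Z$, some product of $t-1$ affine
functions vanishes on $Z\setminus\{z\}$ but not at $z$. So each monomial $a$
of degree $t+1$ agrees on $Z$ with some $\bar a\in\re[x,y]_t$. Summing over
these monomials, put
\[
u:=\sum_a(a-\bar a)^2 .
\]
At a common real zero of $h$ and $s$, \eqref{vnil} gives $v=0$, that is,
$B=\bmin$. Such a point lies in $Z$, so $u$ vanishes there. By
Theorem~\ref{thm:rn} for the tuple $(h,s)$, there exist $r\in\re[x,y]$ and
$\ell\ge1$ with $rs-u^{2\ell}\in T(h)$. Lemma~\ref{lm:eps}, applied to $-u$
and $rs$, gives $N'$ such that
\begin{equation}\label{key2}
\eps-u+\eps^{1-2\ell}rs\in T_{N'}(h)\qquad\text{for all }\eps>0 .
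\end{equation}

Now let $k>\max\{N,N',t,\deg r\}$, and let $w^*$ be any optimizer of
\eqref{mom}. By (i), $\ip{B-\bmin}{w^*}=0$. From \eqref{key} and
\eqref{dual} we get $0\le\ip{s^2}{w^*}\le\eps$ for all $\eps>0$. Hence
$\ip{s^2}{w^*}=0$, and $\ip{rs}{w^*}=0$ by \eqref{cs}. In the same way,
\eqref{key2} now gives $0\le\ip{u}{w^*}\le\eps$ for all $\eps>0$. So
$\ip{(a-\bar a)^2}{w^*}=0$ for each $a$.

By \eqref{cs}, the coefficient vector of each $a-\bar a$ lies in the kernel
of $M_{t+1}(w^*)$. Thus every column of this matrix indexed by a monomial of
degree $t+1$ is a combination of columns of degree at most $t$. By symmetry
the same holds for the rows. Deleting these columns and rows preserves the
rank and leaves $M_t(w^*)$.
\end{proof}

\subsection{A comparison}\label{ssc:comp}

The shortest proof that we could assemble from the earlier literature
follows Mai and Magron \cite{MM} for part (i) and Nie \cite{Nie-ft} for
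part (ii). It is already more direct than the proof in \cite{NZ}, so we
compare with it.

For (i), that route uses three results of semialgebraic geometry. A real
variety has finitely many semialgebraic path components, and semialgebraic
paths are piecewise smooth. Together these show that there are finitely
many critical values \cite[Lemmas~5, 7 and 11]{MM}. The Real Nullstellensatz
then turns an equality of functions into an algebraic identity.
Lemma~\ref{lm:val} and Proposition~\ref{pr:cert} replace all three. In
particular, we avoid the Tarski--Seidenberg or Artin--Lang theorem, on
which the Real Nullstellensatz rests. The reason is that the critical value
is real, so taking standard parts does not change it.

For (ii), Theorem~2.6 of \cite{Nie-ft} starts from certificates that vary
with $\eps$ and whose coefficients may be unbounded. Besides the Real
Nullstellensatz, that method uses a limit lemma for such certificates,
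ideal-like properties of moment kernels \cite[Lemma~2.5]{Nie-ft}, and a
Gr\"obner basis of the vanishing ideal of the minimizers. In \eqref{key} the
square $s^2$ does not depend on $\eps$, so Cauchy--Schwarz replaces the limit
lemma. The single polynomial $u$ carries all the required column relations,
so the other two tools are not needed either. We do retain the Real
Nullstellensatz at this one place. The cited theorems, of course, cover more
general problems than \eqref{pop}.

Several ingredients are borrowed. The computation with derivations is the
standard algebraic form of Sard's lemma, and it plays the role of the
constancy on components in \cite{NDS}. The choice of $P$ is the usual first
step in proving the abstract Real Nullstellensatz (cf.~\cite[Ch.~4]{BCR}).
Standard parts are a familiar tool in real algebra; Kriel and Schweighofer
\cite{KS} apply them to Lasserre's relaxations. Interpolation in the values
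of the objective appears in \cite[Lemma~10]{MM}, and the identity in
Lemma~\ref{lm:eps} comes from \cite{Nie-rv}. The idea of placing polynomials
in a moment kernel by the Real Nullstellensatz is due to Lasserre, Laurent
and Rostalski \cite{LLR}, and is applied to minimizers in \cite{Nie-ft}.

\section{Examples}\label{sc:ex}

The following examples illustrate Proposition~\ref{pr:cert}. The proof does
not depend on them.

\begin{example}
Let $p=q\ge2$ and let $\Phi$ be the identity map. Then $B=(x^Ty)^2$ and
$\bmin=0$, with infinitely many minimizers. The identity
\[
B-B^2=\tfrac12(x^Ty)\,y^T(B_x-2Bx)-B\,(y^Ty-1)
\]
shows that $B^2(B-1)^2\in I(h)$. This is \eqref{cert} with $c_1=0$, $c_2=1$
and $\sigma=0$, and one can take $s=B$.
\end{example}

\begin{example}
The term $\sigma$ cannot be dropped in general. Let $p=q=2$ and
\[
B=(x_1y_2-x_2y_1)^2+(x_1y_1+2x_2y_2)^2 .
\]
For real unit vectors, the first square vanishes only if $y=\pm x$, and then
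the second is positive. So $\bmin>0$. At the complex point
$x=y=(\sqrt2,\sqrt{-1})$, we have $x^Tx=y^Ty=1$ and both bilinear forms
vanish. Hence $B=0$ and $h=0$ there. It follows that no product
$\prod_j(B-c_j)^2$ with all $c_j\ge\bmin$ belongs to $I(h)$.
\end{example}

\begin{thebibliography}{99}

\bibitem{BM} L.~Baldi and B.~Mourrain.
Exact moment representation in polynomial optimization.
arXiv:2012.14652.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy.
{\it Real Algebraic Geometry}. Springer, 1998.

\bibitem{Choi} M.-D.~Choi.
Positive semidefinite biquadratic forms.
{\it Linear Algebra Appl.}, 12 (1975), pp.~95--100.

\bibitem{HMS} S.~Halaseh, V.~Magron, and M.~Skomra.
Finite convergence of the Moment-SOS hierarchy on the product of spheres.
arXiv:2512.11119.

\bibitem{HX} L.~Huang and L.~Xie.
A finite-termination algorithm for testing copositivity over the positive
semidefinite cone. arXiv:2601.06648.

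\bibitem{KS} T.-L.~Kriel and M.~Schweighofer.
On the exactness of Lasserre relaxations and pure states over real closed
fields. arXiv:1710.07521.

\bibitem{Lang} S.~Lang.
{\it Algebra}, revised third edition. Springer, 2002.

\bibitem{Las} J.~B.~Lasserre.
Global optimization with polynomials and the problem of moments.
{\it SIAM J. Optim.}, 11 (2001), pp.~796--817.

\bibitem{LLR} J.~B.~Lasserre, M.~Laurent, and P.~Rostalski.
Semidefinite characterization and computation of zero-dimensional real
radical ideals. {\it Found. Comput. Math.}, 8 (2008), pp.~607--647.

\bibitem{LNQY} C.~Ling, J.~Nie, L.~Qi, and Y.~Ye.
Biquadratic optimization over unit spheres and semidefinite programming
relaxations. {\it SIAM J. Optim.}, 20 (2009), pp.~1286--1310.

\bibitem{Mai} N.~H.~A.~Mai.
Exact polynomial optimization strengthened with Fritz John conditions.
arXiv:2205.04254.

\bibitem{MM} N.~H.~A.~Mai and V.~Magron.
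Sums of squares representations on singular loci. arXiv:2303.05081.

\bibitem{Mar} M.~Marshall.
Representations of non-negative polynomials, degree bounds and applications
to optimization. {\it Canad. J. Math.}, 61 (2009), pp.~205--221.

\bibitem{Nie-jac} J.~Nie.
An exact Jacobian SDP relaxation for polynomial optimization.
{\it Math. Program.}, 137 (2013), pp.~225--255.

\bibitem{Nie-ft} J.~Nie.
Certifying convergence of Lasserre's hierarchy via flat truncation.
{\it Math. Program.}, 142 (2013), pp.~485--510.

\bibitem{Nie-rv} J.~Nie.
Polynomial optimization with real varieties.
{\it SIAM J. Optim.}, 23 (2013), pp.~1634--1646.

\bibitem{NDS} J.~Nie, J.~Demmel, and B.~Sturmfels.
Minimizing polynomials via sum of squares over the gradient ideal.
{\it Math. Program.}, 106 (2006), pp.~587--606.

\bibitem{NZ} J.~Nie and X.~Zhang.
Positive maps and separable matrices. arXiv:1504.06595.

\bibitem{Sch} M.~Schweighofer.
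{\it Real Algebraic Geometry, Positivity and Convexity}.
Lecture notes, arXiv:2205.04211.

\end{thebibliography}

\end{document}
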